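# Clustering with Submodular Information Measures: A Complexity Dichotomy for Every Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Many clustering criteria measure the dependence among clusters through entropy or another submodular function. Examples include total correlation, dual total correlation, Tononi–Sporns–Edelman (TSE) complexity, and sums of pairwise mutual information. It has not been known which of them can be minimized exactly when the number of clusters $k$ is fixed. Total correlation alone gives the submodular $k$-partition problem, which is known to be solvable in polynomial time for $k\le5$.

We classify, for every fixed $k$, all criteria that are linear in the submodular function and symmetric in the clusters. Such a criterion gives a weight $a_r$ to every union of $r$ clusters. For $k\notin\{5,6\}$, it can be minimized in polynomial time if the weights are nonnegative and either all weights other than $a_1,a_{k-1}$ vanish or no two consecutive weights vanish. Every other criterion requires exponentially many oracle queries. For $k\in\{5,6\}$, exactly three further criteria, up to scaling, are tractable.

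In particular, submodular $k$-partition and TSE clustering are polynomial for every fixed $k$. Adding any positive multiple of pairwise mutual information to total correlation makes the problem exponential for $k\ge3$.

## 1 Introduction

Dividing a collection of variables or data points into nearly independent groups is a basic task in unsupervised learning. For two groups, the usual measure of dependence is mutual information. For more groups there are several inequivalent measures, including total correlation [22], dual total correlation [6], TSE complexity [21], and O-information [18].

These measures remain meaningful when entropy is replaced by another submodular function, such as a graph cut, a facility location function, or a log-determinant [11]. Total information and pairwise submodular mutual information are also used as losses in representation learning [13, 14]. When the labels are unknown, minimizing such a loss over labelings is a clustering problem.

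Previous exact algorithms concern the objective $\sum_i f(P_i)$, known as submodular $k$-partition [23]. Narasimhan, Jojic and Bilmes [16] studied it as minimum description length clustering and solved it for two clusters. Nagano, Kawahara and Iwata [15] solved a variant in which the number of clusters is not prescribed. Polynomial algorithms are known for $k=3$ [17], $k=4$ [8], and recently $k=5$ [12]. For all fixed $k$, they are known for graph cuts [5] and hypergraph cuts [2, 3].

Chandrasekaran and Chekuri [2] state the general fixed-$k$ problem as open and describe a retracted claim for symmetric functions. A preprint of Hidaka [7] proposes a recursive algorithm, but the later works [2, 8, 12] still address special cases. We ask a broader question: *which multivariate information measures can be minimized exactly over partitions into a fixed number of clusters?*

**Contributions.**

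1. **A complete dichotomy.** For every $k$, we determine which symmetric linear objectives are tractable. The lower bounds are unconditional and allow randomization.
2. **Algorithms for a full-dimensional cone of objectives.** Every objective with positive weights is tractable, including TSE complexity. Submodular $k$-partition lies on the boundary of this cone and is also tractable.
3. **Two sources of intractability.** One negative weight forces exponential query complexity. Nonnegative weights can do so as well, when two consecutive weights vanish.

## 2 Background and Preliminaries

### 2.1 Submodular Functions

Let $V$ have $n$ elements. A function $f:2^V\to\mathbb Q$ is *submodular* if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B$. Write $f(Z\mid A)=f(A\cup Z)-f(A)$. We use four standard facts.

- **Diminishing returns.** If $A\subseteq B$ and $Z\cap B=\emptyset$, then $f(Z\mid A)\ge f(Z\mid B)$.
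- **Partial minimization.** Minimizing over the membership of some elements leaves a submodular function of the others.
- **Posimodularity.** If $f$ is *symmetric*, meaning $f(A)=f(V\setminus A)$, then $f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)$.
- **Han's inequality.** If $\varphi$ is submodular on $[m]$ and $\varphi(\emptyset)=0$, its average over $t$-element sets is at least $(t/m)\varphi([m])$.

### 2.2 Submodular Information Measures

For disjoint sets $A,B,C$, define
$$I_f(A;B\mid C)=f(A\mid C)-f(A\mid B\cup C).$$
This quantity is nonnegative, symmetric in $A$ and $B$, and obeys the chain rule. It is therefore nondecreasing in $A$ and in $B$.

### 2.3 The Oracle Model

An algorithm accesses $f$ by querying its values. *Polynomial time* means polynomially many queries and arithmetic operations. A submodular function can be minimized over any interval $\{X:A\subseteq X\subseteq B\}$ in deterministic polynomial time [10, 19].

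## 3 A Unified View of Clustering Objectives

### 3.1 A Generic Objective

A *$k$-partition* $P=(P_1,\dots,P_k)$ divides $V$ into $k$ nonempty clusters. For $S\subseteq[k]$, let $P_S=\bigcup_{i\in S}P_i$. Given $a\in\mathbb Q^{k-1}$, define
$$L_a^f(P)=\sum_{r=1}^{k-1}a_r\sum_{|S|=r}f(P_S).$$
Up to a constant, every linear expression in the values $f(P_S)$ that is symmetric in the clusters has this form. We use the same formula when some clusters are empty.

The problem $\mathrm{Cluster}(a)$ asks for a $k$-partition minimizing $L_a^f$, given an oracle for a submodular $f$. Both $k$ and $a$ are fixed. We write $e_r$ for the $r$th unit vector.

### 3.2 Summary of Main Results

**Theorem 1 (Dichotomy).** *Let $k\ge2$. Then $\mathrm{Cluster}(a)$ is solvable in deterministic polynomial time if $a\ge0$ and one of the following holds:*

- *(i) $a_r=0$ for all $2\le r\le k-2$;*
- *(ii) no two consecutive entries of $a$ are zero;*
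- *(iii) $k\in\{5,6\}$ and $a$ is a multiple of $e_3$ or $e_{k-3}$.*

*For every other $a$, any randomized algorithm with success probability at least $2/3$ needs $2^{\Omega(n)}$ queries for infinitely many $n$.*

Theorem 1 combines Theorems 3, 4 and 5 below. The lower bounds also hold for monotone $f$, since adding a multiple of $|X|$ to $f(X)$ changes the objective by a constant.

**Table 1.** Consequences for fixed $k\ge3$.

| Measure | Weights | Complexity |
|---|---|---|
| Total correlation | $e_1$ | Polynomial |
| Dual total correlation | $e_{k-1}$ | Polynomial |
| $\sum_i I_f(P_i;V\setminus P_i)$ | $e_1+e_{k-1}$ | Polynomial |
| TSE complexity | $a_r=\binom kr^{-1}$ | Polynomial |
| Total correlation $+\ \lambda\sum_{i<j}I_f(P_i;P_j)$, $\lambda>0$ | $(1+\lambda(k-1))e_1-\lambda e_2$ | Exponential |
| O-information | $e_1-e_{k-1}$ | Exponential |
| Average entropy of $r$ clusters, $2\le r\le k-2$, $k\ge7$ | $\binom kr^{-1}e_r$ | Exponential |

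## 4 Tractable Objectives

### 4.1 Recovering a Cluster

Fixing one cluster turns the objective into a sum of objectives on the other clusters. We therefore work with *mixtures*
$$L=\sum_\sigma L_{a^\sigma}^{f_\sigma},$$
where the $f_\sigma$ are submodular and the finitely many vectors $a^\sigma$ are fixed, nonnegative and nonzero.

**Theorem 2 (Candidate Sets).** *For a mixture on $k\ge2$ clusters, a family $\mathcal U\subseteq2^V$ with the following properties can be computed in polynomial time.*

*(a) Some optimal $k$-partition $P$ has $P_J\in\mathcal U$ for a nonempty proper $J\subset[k]$.*

*(b) One can take $|J|=1$ if $k\le3$, or if every $\sigma$ satisfies*
$$a^\sigma_2+a^\sigma_3>0\qquad\text{and}\qquad a^\sigma_{k-3}+a^\sigma_{k-2}>0.\tag{G}$$

**Interpretation.** As in [2, 5], we guess a bounded number of terminals in each cluster. A minimum cut isolating these terminals need not recover the cluster, so we take the union of all nearly minimum isolating cuts. If this fails, many disjoint pieces can move between clusters at almost no cost. Merging clusters and splitting off these pieces then contradicts the choice of terminals. The proof also uses the isolating-cut argument of [4], the expansion moves of [1], and uncrossing of sets with private elements, as in [2].

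### 4.2 Exact Algorithms

**Theorem 3 (Exact Clustering).** *If $a\ge0$ satisfies (i), (ii) or (iii), then $\mathrm{Cluster}(a)$ is solvable in deterministic polynomial time.*

**Interpretation.** In case (i), a known union of clusters splits the problem into two independent problems. In general the two sides remain coupled, and we instead recover one cluster at a time. Condition (ii) ensures that (G) holds throughout this recursion.

## 5 Intractable Objectives

### 5.1 Negative Weights

**Theorem 4 (A Negative Weight).** *If $a$ has a negative entry, then $\mathrm{Cluster}(a)$ requires $2^{\Omega(n)}$ queries.*

**Interpretation.** The negative weight may be arbitrarily small. A few auxiliary elements let an instance switch off the positive weights that precede it.

### 5.2 Consecutive Zero Weights

**Theorem 5 (A Gap in the Weights).** *If $a\ge0$ satisfies none of (i), (ii) and (iii), then $\mathrm{Cluster}(a)$ requires $2^{\Omega(n)}$ queries.*

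**Interpretation.** Two consecutive zeros let an instance keep two blocks apart while coupling their internal cuts. Either optimal cut is easy to find given the other, but the pair is hidden. The construction builds on hidden-cut functions of the kind used by Svitkina and Fleischer [20].

## 6 Conclusion

For every fixed number of clusters, the signs of the weights determine whether a symmetric linear information measure can be minimized in polynomial time. The tractable side contains submodular $k$-partition and all measures with positive weights.

The exponent of our algorithm depends on $k$ and $a$ and is large, so we make no claim of practical efficiency. The lower bounds concern general submodular oracles, and particular families of functions may be easier. Determining the best exponent and classifying those families remain open.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Theorem 2

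Define the symmetric submodular function
$$g(X)=\sum_\sigma w_\sigma\big[f_\sigma(X)+f_\sigma(V\setminus X)\big],\qquad w_\sigma=\sum_r a_r^\sigma\binom{k-2}{r-1}>0.$$
For disjoint $A,Z$,
$$g(Z\mid A)=\sum_\sigma w_\sigma\big[f_\sigma(Z\mid A)-f_\sigma(Z\mid V\setminus(A\cup Z))\big].\tag{1}$$

#### Step 1: Expansions

To *expand* cluster $j$ by $B$ is to move all elements of $B$ into it.

**Lemma 1.** *This increases $L$ by at most $g(P_j\cup B)-g(P_j)\le g(B)-g(B\cap P_j)$.*

*Proof.* Fix $f=f_\sigma$ and $r$. Put $Z=B\setminus P_j$, $Z_S=Z\cap P_S$, and $R=V\setminus(P_j\cup Z)$.

If $j\in S$, the term $f(P_S)$ increases by at most $f(Z\mid P_j)-f(Z_S\mid P_j)$. Apply Han's inequality to the $k-1$ labels other than $j$. The total increase over these $r$-sets is at most
$$\binom{k-1}{r-1}\frac{k-r}{k-1}f(Z\mid P_j)=\binom{k-2}{r-1}f(Z\mid P_j).$$
If $j\notin S$, the term decreases by at least $f(Z_S\mid R)$. The total decrease over these $r$-sets is at least
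$$\binom{k-1}{r}\frac r{k-1}f(Z\mid R)=\binom{k-2}{r-1}f(Z\mid R).$$
Summing with the weights and using (1) gives the first bound. The second is submodularity. ∎

#### Step 2: Terminals and candidates

Fix an optimal partition $(V_1,\dots,V_k)$, of value $\mathrm{OPT}$. Let $m=k(k-1)$, and let $p>m$ be a constant to be chosen in Step 5. For $\Gamma\subseteq V_j$, set
$$\rho_j(\Gamma)=\min\{g(X):\Gamma\subseteq X\subseteq V_j\}.$$
This function is nondecreasing. It is submodular, as one sees by taking the union and intersection of two minimizers.

Choose a nonempty $T_j\subseteq V_j$ maximizing $\rho_j$ among sets of size at most $p$. Put
$$\kappa_j=\rho_j(T_j),\qquad \Delta=\max_j\max_{v\in V_j}\big[\rho_j(T_j\cup\{v\})-\kappa_j\big].$$
Number the clusters so that $j=1$ attains this maximum.

**Lemma 2.** *If $\Gamma\subseteq V_1$ and $|\Gamma|\le m$, then $\kappa_1-\rho_1(\Gamma)\ge\frac{p-m}{m+1}\Delta$.*

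*Proof.* Let $E=\kappa_1-\rho_1(\Gamma)\ge0$, and assume $\Delta>0$. Then some set of $p+1$ elements has value $\kappa_1+\Delta$. Add its elements to $\Gamma$ one at a time. The increments sum to at least $E+\Delta$.

By diminishing returns, adding only the $p-m$ elements with the largest increments gains at least $\frac{p-m}{p+1}(E+\Delta)$. The resulting set has at most $p$ elements, so this gain is at most $E$. Rearranging proves the claim. ∎

Let $T=\bigcup_jT_j$ and $\mathcal L_j=\{X:X\cap T=T_j\}$. Expanding $V_j$ by $X\in\mathcal L_j$ leaves all clusters nonempty, so Lemma 1 gives
$$g(X)\ge g(X\cap V_j)\qquad(X\in\mathcal L_j).\tag{2}$$
Hence $\kappa_j=\min_{\mathcal L_j}g$.

The *excess* of $X\in\mathcal L_j$ is $g(X)-\kappa_j$. Call $X$ *$j$-light* if its excess is at most $\Delta$. Every element of $V_j$ lies in a $j$-light subset of $V_j$.

For a set $F$, let $C_j(F)$ be the union of all $j$-light sets avoiding $F$. Given the terminals and $\Delta$, membership in $C_j(F)$ is decided by submodular minimization. By (2), $\Delta$ is one of the at most $n$ numbers $\min\{g(X):v\in X\in\mathcal L_1\}-\kappa_1$.

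The algorithm enumerates the terminal sets, these values of $\Delta$, all sets $F_1,\dots,F_k$ of size at most $k^3$, and all $J\subseteq[k]$. It puts $\bigcup_{j\in J}C_j(F_j)$ and its complement into $\mathcal U$. This takes polynomial time.

If $\Delta=0$, then $C_1(\emptyset)$ contains $V_1$ and has excess zero, since minimizers are closed under union. Expanding by it gives an optimal partition with a cluster in $\mathcal U$. We now assume $\Delta>0$.

For $i\ne j$, draw an arc $i\to j$ if, for every $F\subseteq V\setminus V_j$ with $|F|\le k^2$, some $j$-light set avoids $F$ and meets $V_i$.

Suppose no arc enters a nonempty proper set $J$ of labels. For $j\in J$, let $F_j$ be the union of the sets witnessing the absence of the arcs $i\to j$ with $i\notin J$. Then $V_j\subseteq C_j(F_j)\subseteq V_J$, and so $V_J\in\mathcal U$.

If (a) fails, every label is therefore reachable from 1, and there is a spanning tree directed away from 1.

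For $k\le3$, (b) follows from (a) by complementation. If (b) fails for $k\ge4$, then every label has an incoming arc and label 1 has an outgoing arc. Take a directed tree on the labels reachable from 1. No arc enters the remaining set of labels, so if this set is nonempty it contains an arc. Grow a maximal directed tree in it from the tail of that arc, and repeat.

Either failure thus gives a spanning directed forest in which every tree has at least two vertices and 1 is a root. Moreover, either the forest is a single tree or (G) holds. We show that this is impossible. Renumber the labels other than 1 so that the parent $\pi(j)$ of each nonroot $j$ satisfies $\pi(j)<j$.

#### Step 3: Disjoint movable pieces

Write $x\lesssim y$ if $x\le y+C\Delta$, where $C$ depends only on $k$ and the vectors $a^\sigma$. **In particular, $C$ does not depend on $p$.** Write $x\approx y$ if both directions hold.

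A $k$-partition is *near-optimal* if its value is $\approx\mathrm{OPT}$. A set $Z$ is *attached* to a disjoint set $A$ if $g(Z\mid A)\lesssim0$. It is then attached to every superset of $A$ disjoint from $Z$.

A *configuration* consists of a near-optimal partition and disjoint nonempty sets called *pieces*, subject to two conditions.

- The *core* $W_j$, which is cluster $j$ with all pieces removed, is nonempty.
- Each piece has two distinct clusters as its *ends*. It lies in one of them and is attached to the cores of both.

By Lemma 1, moving a piece to its other end gives another configuration. We may also *forget* a piece, making it part of a core. The number of such operations will be bounded in terms of $k$.

**Lemma 3.** *There is a configuration with $T_j\subseteq W_j$ for all $j$, in which every forest arc $i\to j$ has $k$ pieces. These pieces have ends $i,j$, and each meets $V_i$.*

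*Proof.* Process the nonroots $j$ in decreasing order. Consider the $j$-light sets that meet $V_{\pi(j)}$ and avoid all previously marked elements outside $V_j$. Take an inclusion-minimal subset of $V_{\pi(j)}$ meeting all of them.

At most $k(k-2)$ elements have been marked, so the definition of an arc forces this subset to have at least $k$ elements. Mark $k$ of them, $u_{j1},\dots,u_{jk}$. By minimality, there are sets $B_{jt}$ in the family with
$$B_{jt}\cap\{u_{j1},\dots,u_{jk}\}=\{u_{jt}\}.$$
Select these sets for label $j$. For each $t$, also select for label $\pi(j)$ a $\pi(j)$-light subset of $V_{\pi(j)}$ containing $u_{jt}$.

Let $D_j$ be the union of all sets selected for $j$, and let $D_{jt}$ be the same union with $B_{jt}$ omitted. Every label has a selected set, since the forest has no isolated vertex. Define
$$E_j=D_j\setminus\bigcup_{l<j}D_l,\qquad H_j=D_j\setminus\bigcup_{l<j,\ l\ne\pi(j)}D_l,\qquad Z_{jt}=H_j\setminus(E_j\cup D_{jt}),$$
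with $H_j=E_j$ for roots. The selection rules give $u_{jt}\in Z_{jt}$.

For any element, list in increasing order the labels $l$ whose sets $D_l$ contain it. The element lies in $E_j$ exactly when the list begins with $j$. It lies in $H_j\setminus E_j$ exactly when the list begins with $\pi(j),j$. Thus the sets $Z_{jt}$ are disjoint. Also, $Z_{jt}$ lies in $E_{\pi(j)}\cap B_{jt}$ and avoids $H_l$ for $l\notin\{j,\pi(j)\}$.

Let $X,X'\in\mathcal L_j$ and $Y\in\mathcal L_l$ with $l\ne j$. Each of $X\cup X'$, $X\cap X'$ and $X\setminus Y$ belongs to $\mathcal L_j$. By submodularity or posimodularity, its excess is at most the sum of the excesses of its two operands. Sets formed from selected sets by boundedly many such operations therefore have excess $\approx0$. This applies to $E_j$ and $H_j$. Since both lie in $\mathcal L_j$, the sets $Z_{jt}$ avoid $T$.

Starting from the optimum, expand cluster $j$ by $H_j$ for $j=1,\dots,k$. The terminals stay in their clusters, so Lemma 1 bounds each increase by the excess of $H_j$. The resulting partition $P$ is near-optimal. Its cluster $j$ contains
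$$N_j=H_j\setminus\bigcup_{l>j}H_l,$$
and hence all $Z_{jt}$. Take the $Z_{jt}$ as the pieces.

Fix $Z=Z_{jt}$ and $i=\pi(j)$. Note that $H_j\setminus Z=H_j\cap(E_j\cup D_{jt})$. The two sets
$$X_j=N_j\cap(E_j\cup B_{jt}),\qquad X_i=E_i\setminus\Big((H_j\setminus Z)\cup\bigcup_{l>i,\ l\ne j}H_l\Big)$$
therefore belong to $\mathcal L_j$ and $\mathcal L_i$, respectively, and have excess $\approx0$. For $l\in\{i,j\}$ we have $Z\subseteq X_l\subseteq W_l\cup Z$ and $X_l\setminus Z\in\mathcal L_l$. Hence
$$g(Z\mid W_l)\le g(X_l)-g(X_l\setminus Z)\le g(X_l)-\kappa_l\lesssim0.\qquad∎$$

#### Step 4: Merging and splitting

Let $Z$ be a piece with ends $i,j$ in any configuration. Expand $g(Z\mid W_i)+g(Z\mid W_j)\lesssim0$ using (1). The left side is a positive combination of the nonnegative differences
$$f_\sigma(Z\mid W_i)-f_\sigma(Z\mid V\setminus(W_j\cup Z))$$
and their versions with $i,j$ exchanged. Consequently, for every $\sigma$ and either order of the ends,
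$$f_\sigma(Z\mid W_i)\approx f_\sigma(Z\mid V\setminus(W_j\cup Z)).\tag{3}$$

**Lemma 4.** *Let $Z,Z'$ be distinct pieces with ends $i,j$. Put $A=P_i\setminus(Z\cup Z')$ and $B=P_j\setminus(Z\cup Z')$. Merging clusters $i,j$ and splitting off $Z$ as a new cluster gives a near-optimal partition. Moreover,*
$$I_{f_\sigma}(A;B\mid Z\cup P_S)\approx0$$
*whenever $S\subseteq[k]\setminus\{i,j\}$ and $a^\sigma_{|S|+1}>0$.*

*Proof.* Let $G(X)$ be the objective when the two clusters are replaced by $X$ and $(P_i\cup P_j)\setminus X$. Moving pieces shows that $G(A\cup Z)\approx G(B\cup Z)\approx\mathrm{OPT}$. Direct expansion gives
$$G(A\cup Z)+G(B\cup Z)-G(Z)-G(Z')=\sum_{\sigma,S}a^\sigma_{|S|+1}\big[I_{f_\sigma}(A;B\mid Z\cup P_S)+I_{f_\sigma}(A;B\mid Z'\cup P_S)\big].$$
Every term on the right is nonnegative, and $G(Z),G(Z')\ge\mathrm{OPT}$. Both claims follow. ∎

**Lemma 5.** *Let $\{i,j\}\ne\{l,l'\}$ each be the ends of at least two pieces, and let $Z$ have ends $i,j$. Merging $l,l'$ and splitting off $Z$ gives a near-optimal partition.*

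*If the two pairs are disjoint, then for every $\sigma$ and either order of each pair,*
$$\begin{aligned}
a_2^\sigma>0&\ \Longrightarrow\ f_\sigma(Z\mid P_l)\lesssim f_\sigma(Z\mid W_j),\\
a_3^\sigma>0&\ \Longrightarrow\ f_\sigma(Z\mid P_l\cup P_{l'})\lesssim f_\sigma(Z\mid W_j),\\
a_{k-2}^\sigma>0&\ \Longrightarrow\ f_\sigma(Z\mid V\setminus(P_l\cup Z))\gtrsim f_\sigma(Z\mid W_i),\\
a_{k-3}^\sigma>0&\ \Longrightarrow\ f_\sigma(Z\mid V\setminus(P_l\cup P_{l'}\cup Z))\gtrsim f_\sigma(Z\mid W_i).
\end{aligned}\tag{4}$$
*If in addition (G) holds, then $Z$ is attached to $P_l\cup P_{l'}$.*

*Proof.* Order the pairs so that $j\notin\{l,l'\}$ and $l\notin\{i,j\}$. Move $Z$ into cluster $i$, and move a piece $Z'$ with ends $l,l'$ into cluster $l'$. The second move only shrinks $P_l$ and preserves $P_l\cup P_{l'}$, so it suffices to prove (4) after these moves.

We form two tuples whose cluster $l$ is empty.

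- In $Q$, cluster $i$ is $P_i\cup P_j$ and cluster $j$ is $P_l$.
- In $Q'$, cluster $l'$ is $P_l\cup P_{l'}$.

The other clusters are unchanged. Moving $Z$ into the empty cluster of $Q$ changes the objective by
$$s(Q,Z)=\sum_\sigma\sum_{S\subseteq[k]\setminus\{i,l\}}a^\sigma_{|S|+1}\big[f_\sigma(Z\mid Q_S)-f_\sigma(Z\mid Q_{S\cup\{i\}}\setminus Z)\big],$$
and likewise for $Q'$. We claim that every term satisfies
$$f_\sigma(Z\mid Q'_S)\lesssim f_\sigma(Z\mid Q_S),\qquad f_\sigma(Z\mid Q'_{S\cup\{i\}}\setminus Z)\gtrsim f_\sigma(Z\mid Q_{S\cup\{i\}}\setminus Z).\tag{5}$$

If $j\notin S$, the first inequality holds because $Q'_S\supseteq Q_S$. The second follows from (3), because $Q'_{S\cup\{i\}}$ avoids $W_j$ and $Q_{S\cup\{i\}}$ contains $W_i$.

If $j\in S$, the first follows from (3), because $Q'_S$ contains $W_j$ and $Q_S$ avoids $W_i$. The second holds because $Q'_{S\cup\{i\}}\subseteq Q_{S\cup\{i\}}$.

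Thus $s(Q',Z)\lesssim s(Q,Z)$. Since $L$ is invariant under relabeling, exchanging the two pairs gives $s(Q,Z')\lesssim s(Q',Z')$. Lemma 4 now yields
$$[L(Q')+s(Q',Z)]+[L(Q)+s(Q,Z')]\lesssim[L(Q)+s(Q,Z)]+[L(Q')+s(Q',Z')]\approx2\,\mathrm{OPT}.$$
Both brackets on the left are values of $k$-partitions, so both are $\approx\mathrm{OPT}$. It also follows that $s(Q',Z)\approx s(Q,Z)$. Hence both relations in (5) hold with $\approx$ whenever $a^\sigma_{|S|+1}>0$.

For disjoint pairs, use the first relation with $S=\{j\}$ and $S=\{j,l'\}$. Use the second, together with (3), with $S=[k]\setminus\{i,j,l\}$ and $S=[k]\setminus\{i,j,l,l'\}$. This gives (4).

The first conclusion in (4) implies the second, and the third implies the fourth. Under (G), the second and fourth therefore hold for every $\sigma$. By (1) and (3),
$$g(Z\mid P_l\cup P_{l'})\lesssim g(Z\mid W_j)\lesssim0.\qquad∎$$

#### Step 5: The contradiction

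Take the configuration of Lemma 3. Call the pieces on arcs leaving 1 *root pieces*, and move them all into $P_1$. If there is more than one tree, (G) and Lemma 5 give the following property. This is the only use of (G).

> $(\star)$ For each tree not containing 1, every root piece is attached to the union of the clusters of that tree.

For each child $c$ of 1, let $Y_c$ be the union of the $k$ pieces on $1\to c$. Let $R_c$ be the union of the clusters in the subtree of $c$. Choose one child $c_0$, and add the clusters of all other trees to $R_{c_0}$. The sets $R_c$ then partition $R=V\setminus P_1$.

**Lemma 6.** *For each child $c$, the following hold.*

1. *Any $k-1$ pieces on $1\to c$, together with the rest of $V$ as one cluster, form a near-optimal partition.*
2. *For each $\sigma$, some $\Theta_{c\sigma}\subseteq Y_c$ satisfies $I_{f_\sigma}(V\setminus(R_c\cup Y_c);R_c\mid\Theta_{c\sigma})\approx0$.*

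*Proof.* For each forest arc other than $1\to c$, use Lemma 5 to merge its ends and split off a fresh piece of $1\to c$. Forget the piece split off and the pieces of the merged arc. Since the arcs form a forest, the remaining arcs still join distinct pairs of distinct clusters.

Each tree not containing 1 is now a single cluster. Merge it into cluster $c$ if $c=c_0$, and into cluster 1 otherwise. To do this, move two remaining pieces of $1\to c$ into the receiving cluster. By $(\star)$, we may regard their ends as the two clusters to be merged. Apply Lemma 4, and restore the ends $1,c$ of the piece that was not split off.

These $k-2$ merges split off $k-2$ pieces, in any order we choose. Apply Lemma 4 to the last two pieces. This proves the first claim.

In this last application, $A=V\setminus(R_c\cup Y_c)$ and $B=R_c$, and all other clusters lie in $Y_c$. Since $a^\sigma\ne0$, some $S$ has $a^\sigma_{|S|+1}>0$. This proves the second claim. ∎

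Choose one element of $V_1$ from each root piece. These form a set $\Gamma$ of size at most $m$. Let $K_0$ attain $\rho_1(\Gamma)$.

Let $K\supseteq\Gamma$, and let $Y$ be the union of $k-1$ pieces on one arc $1\to c$. In the partition of Lemma 6(1), expand the cluster $V\setminus Y$ by $V\setminus K$. Every piece meets $K$, so all clusters remain nonempty. Lemma 1 and the symmetry of $g$ give $g(Y\cap K)\gtrsim g(Y)$. By submodularity, $g(K\cup Y)\lesssim g(K)$.

Apply this twice for each child, starting from $K_0$. The set $K=K_0\cup\bigcup_cY_c$ then satisfies
$$g(K)\lesssim\rho_1(\Gamma).\tag{6}$$

Put $N=W_1\setminus K$. Fix $\sigma$, and let $\Theta=\bigcup_c\Theta_{c\sigma}\subseteq K$. The chain rule and Lemma 6(2) give
$$I_{f_\sigma}(N;R\mid\Theta)=\sum_cI_{f_\sigma}\Big(N;R_c\Bigm|\Theta\cup\bigcup_{c'<c}R_{c'}\Big)\le\sum_cI_{f_\sigma}\big(V\setminus(R_c\cup Y_c);R_c\mid\Theta_{c\sigma}\big)\approx0.$$
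Since $V\setminus(K\cup N)\subseteq R$, we obtain
$$f_\sigma(N\mid K)\le f_\sigma(N\mid\Theta)\approx f_\sigma(N\mid\Theta\cup R)\le f_\sigma(N\mid V\setminus(K\cup N)).$$
By (1), $g(K\cup N)\lesssim g(K)$.

But $K\cup N\in\mathcal L_1$. With (6), this gives $\kappa_1-\rho_1(\Gamma)\le C\Delta$ for a constant $C$ independent of $p$. Choosing $p>m+C(m+1)$ contradicts Lemma 2 and proves Theorem 2. ∎

### A.2 Proof of Theorem 3

The case $a=0$ is trivial, so assume $a\ne0$.

**Case (i).** The objective is $\sum_if'(P_i)$ for a submodular $f'$. For $k\ge3$, take $f'(X)=a_1f(X)+a_{k-1}f(V\setminus X)$. For $k=2$, take $f'=a_1f$.

Apply Theorem 2(a). For every $U\in\mathcal U$ and every feasible $1\le j<k$, recursively partition $U$ into $j$ clusters and $V\setminus U$ into $k-j$ clusters, using the restrictions of $f'$. Return the best combination. One branch is optimal, and the recursion has depth less than $k$.

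**Case (ii).** Suppose the clusters with labels in $F=\{k'+1,\dots,k\}$ are fixed. Up to a constant, the objective on the remaining elements is the mixture indexed by $S\subseteq F$ with
$$f_S(X)=f(X\cup P_S),\qquad a^S=(a_{|S|+1},\dots,a_{|S|+k'-1}).\tag{7}$$
Zero vectors are omitted. For $k'\ge4$, condition (ii) implies (G). Theorem 2(b) therefore supplies polynomially many candidates for one more cluster. Try each feasible candidate and recurse.

**Case (iii).** Replacing $f(X)$ by $f(V\setminus X)$ reverses $a$, so we may assume $a=e_{k-3}$. Use the recursion of case (ii). Condition (G) holds for $k'\ge5$ and is not needed for $k'\le3$.

It remains to establish $(\star)$ for $k'=4$, on a branch whose fixed clusters extend to an optimal $k$-partition. The proof of Theorem 2(b) then applies without other changes.

The only forest with several trees has two arcs, which we call $1\to2$ and $3\to4$. The four root pieces lie in $P_1$, so $P_2=W_2$. In (7), the weight vectors are:

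- $(1,0,0)$ for $f_F$;
- $(0,1,0)$ for $f_{F\setminus\{z\}}$, where $z\in F$;
- $(0,0,1)$ for $f_\emptyset=f$, when $k=6$.

Let $Z$ be a root piece, and let $h=f_{F\setminus\{z\}}$. Relations (3) and (4), for both orders of the ends, give $h(Z\mid W_1)\approx h(Z\mid P_3)\approx h(Z\mid P_2)$. They then give
$$h(Z\mid X)\approx h(Z\mid P_2)\tag{8}$$
whenever $X\subseteq P_{[4]}\setminus Z$ contains one of $P_2,P_3,P_4$ and avoids another. They also give
$$f(Z\mid P_3\cup P_4)\approx f(Z\mid P_2),\qquad f_F(Z\mid(P_1\cup P_2)\setminus Z)\gtrsim f_F(Z\mid P_2).\tag{9}$$

For $z\in F$, move $P_1\setminus Z$ into $P_z$. The result is a $k$-partition, so optimality over all $k$ clusters implies
$$\sum_DI_f(P_1\setminus Z;P_z\mid D)\lesssim\sum_DI_f(Z;P_1\setminus Z\mid D).\tag{10}$$
Here $D$ ranges over unions of $k-4$ clusters other than $1,z$. By (8), the terms on the right with $D=P_l\cup P_{F\setminus\{z\}}$ are $\approx0$. For $k=5$, these are all the terms.

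For $k=6$, there are three further sets $D$, each a union of two of $P_2,P_3,P_4$. Put $\delta(Z)=I_f(Z;P_z\mid P_2)$. By (3) and (9),
$$f(Z\mid X)\approx f(Z\mid P_2)\quad\text{whenever }D\subseteq X\subseteq P_{[4]}\setminus(W_1\cup Z).$$
Relation (8) also applies to $f_{\{z\}}$. Thus each of these three terms on the right of (10) is at most
$$f(Z\mid D)-f(Z\mid D\cup P_z\cup(P_1\setminus Z))\approx\delta(Z).$$
For two other root pieces $Z',Z''$, the corresponding term on the left is at least
$$I_f(Z';P_z\mid D)+I_f(Z'';P_z\mid D\cup Z')\approx\delta(Z')+\delta(Z'').$$
Hence $\delta(Z')+\delta(Z'')\lesssim\delta(Z)$. Summing over the three cyclic orders shows that $\delta\approx0$ for every root piece and both choices of $z$.

For either $k$, the right side of (10) is now $\approx0$. Take the term $D=P_2\cup P_{F\setminus\{z\}}$ on the left and vary the omitted piece. Together with $\delta\approx0$ when $k=6$, this shows that every root piece satisfies $f_F(Z\mid P_2)\approx f(Z\mid P_2)$.

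By (9), for every $S\subseteq F$,
$$f_S(Z\mid P_3\cup P_4)\lesssim f(Z\mid P_2)\approx f_F(Z\mid P_2)\lesssim f_S(Z\mid(P_1\cup P_2)\setminus Z).$$
Equation (1) now gives $(\star)$. ∎

### A.3 Proof of Theorem 4

Both lower bounds use two observations.

**Hiding.** Suppose that each fixed query to a random instance differs from a fixed reference function with probability $2^{-\Omega(n)}$. Suppose also that each fixed partition is optimal with probability $2^{-\Omega(n)}$. Fix an algorithm's random bits and run it on the reference function. A union bound shows that $q$ queries give success probability at most $(q+1)2^{-\Omega(n)}$.

**Gluing.** Divide the ground set into blocks, and let $h$ be submodular in each block when the others are fixed. Add $\Lambda$ times the cut function of the graph joining all pairs from different blocks. In the local submodular inequality
$$h(X\cup\{u\})+h(X\cup\{v\})\ge h(X)+h(X\cup\{u,v\}),$$
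this adds slack $2\Lambda$ for different blocks and zero for the same block. The result is therefore submodular for large $\Lambda$. The added term contributes a constant to the objective on partitions in which every cluster lies within a block.

For each $n$ our families of instances are finite. All scaling parameters below can thus be chosen independently of the hidden sets.

We prove Theorem 4 by induction on $k$. Let $a_r$ be the first nonzero entry of $a$.

**Suppose $a_r<0$.** This includes the base case $k=2$. Let $k$ divide $n$, and put $f_0(X)=-\varepsilon^{|X|}$. For a $k$-partition $P$, let $t(P)$ be the total size of its $r$ smallest clusters. Unions of more than $r$ clusters have size at least $t(P)+1$. For a sufficiently small constant $\varepsilon>0$,
$$\tfrac12|a_r|\varepsilon^{t(P)}\le L_a^{f_0}(P)\le2^k|a_r|\varepsilon^{t(P)}.$$
Taking also $\varepsilon<2^{-k-1}$, the minimizers maximize $t(P)$. They are therefore exactly the partitions into equal sizes.

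Choose $H$ uniformly among the sets of size $rn/k$, and let $f=f_0+\eta\mathbf 1[X=H]$. The submodular inequalities for $f_0$ are strict on incomparable sets. For small $\eta>0$, the function $f$ is thus submodular and its minimizers still have equal sizes. Since $a_r<0$, every minimizer has $H$ as a union of $r$ clusters. There are $2^{\Omega(n)}$ choices of $H$, so the hiding argument applies.

**Suppose $a_r>0$.** The vector $a'=(a_{r+1},\dots,a_{k-1})$ has a negative entry. By induction, take a hard family of functions $f'$ on a set $U$, for $k-r$ clusters. Add a set $D$ of $r$ new elements. Glue the function
$$\mathbf 1[D\subseteq X]\,f'(X\cap U),$$
using $U$ and the singletons of $D$ as blocks. Then add the submodular function $M\mathbf 1[X\cap U\ne\emptyset]$.

If $U$ meets $s$ clusters, then $s\ge k-r$, and the last term contributes
$$M\sum_ta_t\left[\binom kt-\binom{k-s}t\right].$$
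This is constant for $s>k-r$ and smaller by $Ma_r$ for $s=k-r$. For large $M$, every optimum therefore has the elements of $D$ as singleton clusters.

On those partitions the objective equals $L_{a'}^{f'}$ plus a constant. Each query is simulated by at most one query to $f'$, which completes the induction. ∎

### A.4 Proof of Theorem 5

Since (i) and (ii) fail, $a$ has a positive entry with index in $[2,k-2]$ and two consecutive zeros. Reverse $a$ if necessary, so that these zeros follow that entry. The last positive entry before the zeros has an index $r$ with
$$2\le r\le k-3,\qquad b:=a_r>0,\qquad a_{r+1}=a_{r+2}=0.$$
Moreover,
$$a_t>0\quad\text{for some }t\text{ with }t\le k-4\text{ or }t\ge4.\tag{11}$$
Otherwise $r=k-3\le3$ and $a=be_{k-3}$, which is case (iii).

**A hidden pair of cuts.** Let $U_1,U_2$ be disjoint sets of size $2m$. Choose independent uniform $m$-element subsets $A_i\subset U_i$. Call $A_i$ and $U_i\setminus A_i$ *planted*, and call $\emptyset$ and $U_i$ *trivial*. For $X\subseteq U_i$, define
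$$u(X)=\min(|X|,2m-|X|),\qquad d(X)=\Big(u(X)-\min\big(|X\triangle A_i|,\,2m-|X\triangle A_i|\big)\Big)_+.$$
The integer $d(X)\in[0,m]$ equals $m$ exactly when $X$ is planted. The inner minimum is at least $m-u(X)$, so
$$d(X)>0\ \Longrightarrow\ u(X)\ge\tfrac12(m+d(X)).\tag{12}$$

For $t\ge0$, the function $u_t=u-(d-t)_+$ is nonnegative, symmetric and submodular. To see this, join one auxiliary vertex to $A_i$ and another to $U_i\setminus A_i$ by unit edges. Join the two auxiliary vertices by an edge of weight $t$. Minimizing the cut function over their membership gives $u_t$.

For $X\subseteq U_1$ and $Y\subseteq U_2$, put
$$\Phi(X,Y)=u(X)u(Y)-\Big(d(X)d(Y)-\tfrac14(m-d(X))(m-d(Y))\Big)_+.$$
For fixed $Y$, let $s=(m+3d(Y))/4$ and $t=m(m-d(Y))/(4s)$. Then
$$\Phi(\cdot,Y)=(u(Y)-s)\,u+s\,u_t.$$
There are three cases.

- If $d(Y)=0$, this function is $u(Y)\,u$.
- If $0<d(Y)<m$, then (12) gives $u(Y)-s\ge1/4$.
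- If $Y$ is planted, this function is $m\,u_0$.

Thus $\Phi(\cdot,Y)$ is always submodular. When $Y$ is neither trivial nor planted,
$$\Phi(\cdot,Y)-u/4\ \text{ is nonnegative and submodular}.\tag{13}$$
The same statements hold with the two arguments exchanged.

Write $x=|X|/(2m)$ and $y=|Y|/(2m)$. Let $\nu(X)=\mathbf 1[X\ne\emptyset]-x$, and define $\nu(Y)$ likewise. Set $\tau(X,Y)=\nu(X)$ if $Y$ is planted, $\tau(X,Y)=\nu(Y)$ if $X$ is planted, and $\tau(X,Y)=0$ otherwise. When both are planted, both rules give $1/2$. Define
$$h(X,Y)=\Phi(X,Y)+x\mathbf 1[Y\ne\emptyset]+y\mathbf 1[X\ne\emptyset]-xy-\tfrac14\tau(X,Y).$$

We check that $h(\cdot,Y)$ is submodular. The other argument is symmetric.

- If $Y$ is trivial, then $\tau(\cdot,Y)=0$ and all other terms are submodular.
- If $Y$ is planted, then $h(\cdot,Y)$ is $\Phi(\cdot,Y)+\frac14\mathbf 1[X\ne\emptyset]$ plus a modular function.
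- Otherwise, $u-\tau(\cdot,Y)=u_{m-\nu(Y)}$, and the claim follows from (13).

Gluing $U_1$ and $U_2$ turns $h$ into a submodular function $h'$ on $U=U_1\cup U_2$.

**The instance.** Add a set $D$ of $k-4$ elements, and fix subsets $D_1,D_2\subseteq D$ of sizes $r-1$ and $r-2$. On $X\cup Y\cup E$, with $E\subseteq D$, consider
$$M\,\mathbf 1[E=D_1]\big(\mathbf 1[X\ne\emptyset]+\mathbf 1[Y\ne\emptyset]\big)+\mathbf 1[E=D_2]\,h'(X\cup Y),$$
where $M$ is large relative to $h'$. Glue this function, using $U$ and the singletons of $D$ as blocks. Finally, add the submodular function $M'\mathbf 1[\emptyset\ne X\cup Y\ne U]$, with $M'$ large relative to all earlier terms.

**Its optimum.** If $U$ meets $s\ge4$ clusters, the last term contributes
$$M'\sum_ta_t\left[\binom kt-\binom{k-s}t-\binom{k-s}{t-s}\right].$$
Each bracket counts the $t$-sets containing some but not all of $s$ given labels, so it is nondecreasing in $s$. From $s=4$ to $s=5$, it increases by $\binom{k-5}{t-1}+\binom{k-5}{t-4}$. By (11), every optimum has $s=4$, and hence has the elements of $D$ as singletons.

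On the four remaining clusters, the $D_1$ term has weights $(b,0,0)$, as in (7). It contributes $bM(s_1+s_2)$, where $U_i$ meets $s_i$ clusters. For large $M$, every cluster of $U$ therefore lies within $U_1$ or $U_2$. All gluing terms are now constant.

The remaining objective is that of $h$ with weights $(a_{r-1},b,0)$. We have
$$h(X,\emptyset)=h(\emptyset,Y)=0,\qquad h(X,U_2)=\mathbf 1[X\ne\emptyset],\qquad h(U_1,Y)=\mathbf 1[Y\ne\emptyset].$$
Splitting one block into three clusters thus costs $3b$. Splitting both blocks, along nontrivial sets $X$ and $Y$, costs
$$b\Big(4\Phi(X,Y)+3-\tfrac14\sum_{X',Y'}\tau(X',Y')\Big),$$
where $X'\in\{X,U_1\setminus X\}$ and $Y'\in\{Y,U_2\setminus Y\}$.

If both sets are planted, this is $5b/2$. Otherwise (13) gives $\Phi(X,Y)\ge1/4$, and since $\tau\le1$ the cost is at least $3b$. The planted partition is therefore the unique optimum, up to relabeling.

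**The query bound.** Hoeffding's inequality for sampling without replacement [9] gives, for fixed $X\subseteq U_1$,
$$\Pr\big[\,\big||X\cap A_1|-|X|/2\big|>m/6\,\big]\le2e^{-m/18}.$$
Outside this event, $d(X)\le\big||X\triangle A_1|-m\big|\le m/3$. The same holds for $Y$.

When $d(X),d(Y)\le m/3$, we have $\Phi(X,Y)=u(X)u(Y)$ and $\tau(X,Y)=0$. The answer to the query then agrees with a reference function independent of $A_1,A_2$. A fixed partition is the planted one with probability at most $2/\binom{2m}m$. Since $n=4m+k-4$, the hiding argument gives the bound $2^{\Omega(n)}$. ∎
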